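\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Risk}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{\sffamily\bfseries Optimal Multitask Learning with\\ Unknown Nonlinear Output Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

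\begin{document}
\maketitle

\begin{abstract}
\noindent Linear relations among tasks can be learned from data, and nonlinear relations can be imposed when they are known. We study how to learn a relation that is both nonlinear and unknown. The outputs of $T$ regression tasks lie near an unknown set of metric dimension $d$, and each of $n$ examples is labelled for one task only. When the tasks belong to a $D$-dimensional function space, we show that the minimax excess risk is of order
\[
\frac{dD}{n}+\min\Big\{\frac{TD}{n},\Big(\frac Tn\Big)^{2/(d+2)}\Big\},
\]
truncated at one and up to a logarithmic factor in the last expression. The first term cannot be avoided even if the relation is known. The cost of discovering the relation is therefore bounded independently of the complexity of the tasks. The rate is attained in polynomial time, with constants and exponents of the running time that do not depend on $d$ or $T$. The upper bound extends to general kernels and to relations that hold only approximately.
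\end{abstract}

\section{Introduction}

Multitask learning is most useful when there are many tasks and too few examples to learn any of them alone. In this regime one has to rely on the way the tasks are related, and this is seldom known in advance. For linear relations the problem is well understood: a shared subspace can be estimated together with the tasks, and the resulting gains have been quantified \cite{argyriou,tripuraneni,cai}.

Ciliberto, Rudi, Rosasco and Pontil \cite{source} proposed a model for nonlinear relations, in which the vector of task outputs is constrained to a set $\C\subseteq\R^T$. Given $\C$, they derived a consistent estimator and finite sample bounds. They left as their main open direction the problem of learning the relation itself, and suggested manifold or set learning as possible tools.

This is the problem we address. It has a circular aspect. Set learning needs points near $\C$, but an example reveals a single noisy coordinate of such a point, and inputs need never repeat. We could produce points near $\C$ by first estimating every task accurately, but then the relation would no longer be needed. The relation has to be found while the individual estimates are still dominated by noise.

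Our main result is that this can be done in polynomial time and at the minimax rate. The error of our estimator has two parts. The first is the usual bound for a \emph{single} task trained on $n/d$ examples, where $n$ counts the examples of all tasks and $d$ is the dimension of $\C$. The second is the price of not knowing $\C$. Up to logarithms it depends only on $d$ and on the number of examples per task, and the input space does not enter it. We prove that both parts are necessary. The set $\C$ need not be smooth, connected or well separated, and no optimization over it is required.

\section{Problem Formulation}

We observe $n\ge3$ independent examples $(x_i,t_i,y_i)$. The input $x_i\in\X$ has an unknown law $\rho$, the task $t_i$ is uniform on $\{1,\dots,T\}$ and independent of $x_i$, and $y_i\in[-1,1]$. We write
\[
f_t(x)=\E[y\mid x,t],\qquad f=(f_1,\dots,f_T),\qquad m=n/T .
\]
As in the analysis of \cite{source}, all tasks have the same input distribution. Separate training sets of $2m$ examples per task can simulate our sample, except with probability $Te^{-m/3}$.

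We equip $\R^T$ with the normalized inner product $\ip uv=\frac1T\sum_tu_tv_t$. Norms, transposes, tensor products and standard Gaussian vectors all refer to it. The outputs lie in the cube $\B=[-1,1]^T$, which is contained in the unit ball, and \emph{clipping} means projecting onto $\B$. For the square loss averaged over tasks, the excess risk of $\widehat f$ is
\[
\Risk(\widehat f)-\Risk(f)=\int\|\widehat f(x)-f(x)\|^2\,d\rho(x).
\]
A relation is a nonempty compact set $\C\subseteq\B$ near which the vectors $f(x)$ lie. We measure its complexity by a version of the Assouad dimension with a fixed constant.

\begin{definition}[Dimension]\label{def:dim}
A set has dimension at most $d\ge1$ if, for all $0<\varepsilon\le r$, its intersection with any ball of radius $r$ can be covered by at most $(8r/\varepsilon)^d$ balls of radius $\varepsilon$.
\end{definition}

The property passes to subsets. It holds for $d$-dimensional affine subspaces, for sets with doubling constant $2^d$, and for arbitrary sets of at most $8^d$ points. An image of $[0,1]^{d_0}$ under a bi-Lipschitz map of distortion $L$ has dimension at most $d_0(1+\log_8L)$. A set of small dimension may span all of $\R^T$.

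Throughout, $c$ denotes a universal constant and $\lesssim$ an inequality up to such a constant. The letter $P$ denotes a quantity of the form $(2^d\log n)^c$. Both $c$ and $P$ may change from one occurrence to the next. Running times count arithmetic operations, kernel evaluations, Gaussian draws and singular value decompositions.

\subsection{Background: Kernel Ridge Regression}

Let $k$ be a bounded measurable kernel on $\X$ with separable reproducing kernel Hilbert space $\G$. Let $k_x=k(x,\cdot)$, $\Sigma=\int k_x\otimes k_x\,d\rho$ and $\Sigma_\lambda=\Sigma+\lambda I$. The ridge approximation of $f_t$ is $f_{t,\lambda}=\Sigma_\lambda^{-1}\int f_t(x)k_x\,d\rho(x)$. The approximation error and the effective dimension are
\[
\A(\lambda)=\frac1T\sum_{t=1}^T\|f_{t,\lambda}-f_t\|_{L^2(\rho)}^2,\qquad \D(\lambda)=\tr(\Sigma\Sigma_\lambda^{-1}).
\]
Learning the tasks independently leads to the familiar bound $\A(\lambda)+\D(\lambda)/m$, see \cite{caponnetto}. We assume throughout that
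\begin{equation}\label{eq:lambda}
\sup_x\ \ip{k_x}{\Sigma_\lambda^{-1}k_x}_\G\le\frac{n}{100\log n}.
\end{equation}
This condition involves only the total sample size. It holds whenever $k(x,x)\le1$ and $\lambda\ge100\log n/n$. We also allow $\lambda=0$ when $\G$ is finite dimensional and $\Sigma$ is invertible. Inverses of empirical matrices are then pseudoinverses.

\section{Learning the Output Relation}\label{sec:alg}

The estimator maintains a predictor with few distinct values, which serve as the current description of $\C$. It alternates between splitting these values to reduce the error and merging them to keep their number small. The universal constants $a,\gamma,\kappa_0,c_2,c_3$ used below are fixed in the Appendix.

\subsection{Views}

Let $U$ consist of the first $\lceil n/2\rceil$ inputs and the query point, in random order, and let $M=|U|$. Repeated inputs count as distinct elements. We estimate $f$ on $U$ and return the value at the query. With $K$ the kernel matrix of $U$ and $K_{x'}=(k(x,x'))_{x\in U}$, define the scores
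\[
(\alpha(x,x'))_{x\in U}=M(K+M\lambda I)^{-1}K_{x'} .
\]
A batch $J$ of $s$ of the remaining examples gives a \emph{view}
\begin{equation}\label{eq:view}
Z(x)=\frac Ts\sum_{i\in J}\alpha(x,x_i)\,y_i\,e_{t_i},\qquad x\in U,
\end{equation}
where $e_t$ is the $t$-th coordinate vector. Given $U$, disjoint batches give independent views with a common mean $\theta:U\to\R^T$, which is close to $f$.

A view estimates the tasks independently, and its squared error is of order $T\D(\lambda)/s$. Along any \emph{fixed} direction, however, its variance is only of order $\D(\lambda)/s$. We can therefore afford to test $2^{O(d)}$ directions at an error of order $d\D(\lambda)/s$. The difficulty is to find the right directions.

The variance depends on $x$, so we divide $U$ into \emph{groups}. For $\Lambda=1,2,4,\dots$, the group of level $\Lambda$ contains the points for which $\Lambda$ is the first of these numbers with $2\alpha(x,x)\le\Lambda$. Groups are processed separately and may use the same examples. From now on $W$ is a group and $\Lambda$ its level.

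\subsection{Finding Directions}

Let $A\subseteq W$ be a \emph{cell}, that is, the set where the current predictor takes a given value $u$. We seek directions correlated with those residuals $v(x)=\theta(x)-u$ whose norm is about $r$. Principal components are not enough for this. If the residuals form $2^d$ orthogonal clusters, a principal direction may have correlation $2^{-d/2}$ with each of them. We use instead moments of order $\kappa$, a power of two.

A \emph{smoothed view} is $Y(x)=(Z(x)-u)/r+\gamma g(x)$, where the $g(x)$ are fresh independent standard Gaussian vectors. We write $\Pi_V$ for the orthogonal projection onto $V$. The \emph{leading $R$-space} of a matrix is the span of its first $R$ left singular vectors, or the whole space if that has dimension less than $R$. The procedure \textsc{Directions} has three steps, and each view it forms comes from a new batch.

\begin{enumerate}
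\item From two views, let $V_1$ be the leading $4^\kappa$-space of $\sum_{x\in A}(Z(x)-u)(Z'(x)-u)^\top$. From a third, let $A_0=\{x\in A:\|\Pi_{V_1}(Z''(x)-u)\|\ge r/4\}$.

\item For $q=2,4,\dots,\kappa$, start from $V=V_{q/2}\otimes V_{q/2}$ and apply the following \emph{reduction} twice, first with $R=2^{6a\kappa}$ and then with $R=2^{4a\kappa}$. Call the result $V_q$.

Form ten independent copies $\Phi_1,\dots,\Phi_{10}$ of the function
\[
\Phi(x)=\Pi_V\big(Y_1(x)\otimes\dots\otimes Y_q(x)\big).
\]
Let $A'$ be the set of $x\in A_0$ with $|\ip{\Phi_{2i-1}(x)}{\Phi_{2i}(x)}|\le2^{8\kappa}\sqrt R$ for $i=1,\dots,4$. Replace $V$ by the leading $2^{a\kappa}\sqrt R$-space of $\sum_{x\in A'}\Phi_9(x)\Phi_{10}(x)^\top$, regarded as an operator on $V$.

\item Form smoothed views $Y_1,\dots,Y_\kappa$. For each $\Psi$ in an orthonormal basis of $V_\kappa$ and each $j\le\kappa$, repeat the following $2^{c\kappa}$ times. Draw $x$ uniformly from $A_0$, draw standard Gaussian vectors $g_{j+1},\dots,g_\kappa$, and compute the contraction
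\begin{equation}\label{eq:contract}
w_j=\Psi\big(Y_1(x),\dots,Y_{j-1}(x),\ \cdot\ ,g_{j+1},\dots,g_\kappa\big)\in\R^T .
\end{equation}
If $w_j\neq0$, add $\pm w_j/\|w_j\|$ to the output list. The list is empty if $A_0$ is.
\end{enumerate}

At most $50\kappa$ views are used. Each $V_q$ has dimension at most $2^{3a\kappa}$ and is stored in the coordinates of $V_{q/2}\otimes V_{q/2}$. Projections of product tensors are computed recursively, so the running time is polynomial in $n$, $T$ and $2^\kappa$.

\begin{proposition}[Directions]\label{prop:dir}
Condition on a set $U$ in the event of Lemma~\ref{lem:views}. Let $0<r\le4$, $\tau>0$, $\kappa\ge\kappa_0$ and $2^\kappa\le P$. Suppose the batches have size $s\ge n/P$, with $\Lambda/s\le\min\{\gamma^2r^2,\kappa\tau^2\}$. For a sufficiently large $P_0$ of the form $(2^d\log n)^c$, set
\[
e(A)=\sum_{x\in A}\|v(x)\|^2+\tau^2|A|+P_0T .
\]
Fix $S\subseteq A$ and $v_0\in\R^T$ such that
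\begin{equation}\label{eq:heavy}
r\le\|v_0\|\le2r,\qquad \max_{x\in S}\|v(x)-v_0\|\le\gamma r,\qquad r^2|S|\ge2^{-\kappa}e(A).
\end{equation}
Then \textsc{Directions} returns at most $2^{c\kappa}$ unit vectors, and with probability at least $1/2$ one of them satisfies $\ip w{v_0}\ge4\gamma r$.
\end{proposition}

The correlation is a universal constant, although $S$ may carry only an exponentially small share of the error. The residuals outside $S$ are restricted only through $e(A)$.

\subsection{The Estimator}

\noindent\textbf{Splitting.} \textsc{Refine} takes $h:W\to\B$ and $n'$ unused examples. Let $\tau^2=c_2d\Lambda/n'$ and consider the scales $r_j=2^j\tau\le4$, $j\ge0$. Let $\kappa_j\ge\kappa_0$ be the least power of two with
\begin{equation}\label{eq:kappa}
2^{\kappa_j}\ge16(j+1)^2(96/\gamma)^d .
\end{equation}
For every cell and scale, run \textsc{Directions} with $(r_j,\kappa_j)$ on the first half of the examples, in batches of size $\lfloor n'/(100\kappa_j)\rfloor$. For every scale, divide the second half into batches of size $\lceil8\Lambda/(\gamma r_j)^2\rceil$. A vector $w$ in the list of scale $j$ is \emph{accepted} at a point $x$ of the cell if the median of $\ip w{Z(x)-u}$ over these batches is at least $2\gamma r_j$. If some vector is accepted at $x$, take one of largest scale and replace $h(x)=u$ by $u+\gamma r_jw$, clipped.

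\medskip
\noindent\textbf{Merging.} \textsc{Compress}$(g,N,\xi)$ takes $g:W\to\B$ and selects $\lceil N\log(4M)\rceil$ centers among the values of $g$. Each new center is chosen to minimize $\sum_{x\in W}\min_u(\|g(x)-u\|-2\xi)_+^2$, where $u$ ranges over the centers selected so far. Every value of $g$ is then replaced by its nearest center.

\medskip
\noindent\textbf{The complete algorithm.} The parameters are $\lambda$, $d$ and $N$. If $m<(2^d\log n)^cN$, return zero. Otherwise start from $h=0$ on each group and perform rounds $i=\lceil\log_2(4M)\rceil,\dots,2,1$, in this order. Round $i$ applies \textsc{Refine} $c_3$ times, each with $n'=\lfloor n/(4c_3i^2)\rfloor$ new examples, and then \textsc{Compress}$(\cdot,N,0)$. Since $\sum_ii^{-2}=\pi^2/6$, the available examples suffice.

\subsection{Extension: Smooth Relations}\label{sec:smooth}

If $\C$ is nearly flat at a scale $\delta$, a simpler method can exploit this. \textsc{Flatten} takes a predictor and one new view. On each cell it computes the best rank $Q$ approximation of the matrix with columns $Z(x)-u$, adds $u$ back, and clips. Here $Q$ is of the form $P$. Starting from zero, we apply \textsc{Compress}$(\cdot,32^dN,\delta/4)$ followed by \textsc{Flatten}, and repeat $\lceil\log_2(4M)\rceil$ times with batches of equal size.

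\section{Generalization Properties of MTL with Unknown Constraints}

The analysis rests on the fact that splitting removes a fixed fraction of the error, until the noise level is reached. Given $z:W\to\C$, write
\[
\Delta(h)=\sum_{x\in W}\|h(x)-z(x)\|^2,\qquad b(x)=\|\theta(x)-z(x)\| .
\]

\begin{theorem}[Contraction Inequality]\label{thm:contr}
Condition on a set $U$ in the event of Lemma~\ref{lem:views}. Let $\C$ have dimension at most $d$, fix $z:W\to\C$, and let $h:W\to\B$ take at most $N'$ values. If $n'\ge n/P$, the output $h'$ of \textsc{Refine} takes at most $PN'$ values and
\[
\E\,\Delta(h')\le\Big(1-\frac{\gamma^2}{100}\Big)\Delta(h)+c\,\frac{d\Lambda|W|}{n'}+c\sum_{x\in W}b(x)^2+PTN' .
\]
\end{theorem}

Iterating this inequality gives our main bound.

\begin{theorem}\label{thm:main}
The estimator with parameters $\lambda,d,N$ runs in time $(n+T)^c$ per query. For every $\C\subseteq\B$ of dimension at most $d$ that can be covered by $N$ balls of radius $\varepsilon$,
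\begin{equation}\label{eq:main}
\E\,\Risk(\widehat f)-\Risk(f)\ \lesssim\ \A(\lambda)+\frac{d\,\D(\lambda)}n+\int\dist^2(f,\C)\,d\rho+\varepsilon^2+\frac{(2^d\log n)^cN}m .
\end{equation}
When run without a query, the algorithm produces a set $\widehat\C$ of $O(N\log^2n)$ values, and $\E\int\dist^2(f,\widehat\C)\,d\rho$ obeys the same bound.
\end{theorem}

The third term accounts for violations of the constraint. The last two terms involve neither the kernel nor the input distribution. The parameters need not be known: hold-out selection among polynomially many choices costs a constant factor and an additive $O(\log n/n)$, see \cite[Ch.~7]{gyorfi}.

\begin{example}[Arbitrary Relations]
Let $\C\subseteq\B$ be any set covered by $N\ge2$ balls of radius $\varepsilon$. Applying Theorem~\ref{thm:main} to one point from each ball, with $d=\max\{1,\log_8N\}$, shows that if $f(\X)\subseteq\C$ then
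\[
\E\,\Risk(\widehat f)-\Risk(f)\lesssim\A(\lambda)+\frac{\D(\lambda)\log N}n+\varepsilon^2+\frac{(N\log n)^c}m .
\]
\end{example}

We next show that the bound is sharp. Consider all problems in which $\dim\G\le D$, condition \eqref{eq:lambda} holds with $\lambda=0$, every $f_t$ belongs to $\G$, and $f(\X)$ lies in a set of dimension at most $d$. Let $\mathfrak M$ be the minimax expected excess risk over these problems, for estimators that are given the kernel but not the set.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
For all integers $1\le d\le T$ and $1\le D\le n/(100\log n)$,
\begin{align*}
\mathfrak M&\gtrsim\min\Big\{1,\ \frac{dD}n+\min\Big\{\frac Dm,\ \Big(\frac1m\Big)^{\frac2{d+2}}\Big\}\Big\},\\
\mathfrak M&\lesssim\min\Big\{1,\ \frac{dD}n+\min\Big\{\frac Dm,\ \Big(\frac{\log^cn}m\Big)^{\frac2{d+2}}\Big\}\Big\}.
\end{align*}
The upper bound is attained in polynomial time. The lower bound $\min\{1,dD/n\}$ holds even for estimators that know $\C$ and $\rho$.
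\end{theorem}

Smoothness of the relation lowers its price. For this extension we allow a factor $P$ in the variance term as well.

\begin{theorem}\label{thm:smooth}
Let $\C\subseteq\B$ have dimension at most $d$ and be covered by $N$ balls of radius $\delta\ge1/n$. Suppose its intersection with any ball of radius $\delta$ lies within distance $\varepsilon$ of an affine subspace of dimension at most $d$. Then the estimator of Sec.~\ref{sec:smooth} satisfies
\[
\E\,\Risk(\widehat f)-\Risk(f)\lesssim\A(\lambda)+\int\dist^2(f,\C)\,d\rho+\varepsilon^2+(2^d\log n)^c\Big(\frac{\D(\lambda)}n+\frac Nm\Big).
\]
\end{theorem}

\begin{example}[Manifolds]\label{ex:manifold}
Let $\C=\psi([0,1]^{d_0})$, where $\psi$ is unknown, bi-Lipschitz and H\"older of order $\beta\ge1$, with fixed and sufficiently large constants. Taylor expansion gives $d=O(1)$, $N=O(\delta^{-d_0})$ and $\varepsilon=O(\delta^\beta)$. In the $D$-dimensional model, Theorem~\ref{thm:smooth} and independent learning together give the rate
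\[
D/n+\min\{D/m,\ m^{-2\beta/(2\beta+d_0)}\}
\]
up to logarithms, for $m\ge1$. Appendix~\ref{app:lower} proves a matching lower bound.
\end{example}

\noindent\textbf{Benefits of Learning the Relation.} Independent learning needs about $TD/\varepsilon^2$ examples to reach excess risk $\varepsilon^2$. By Theorem~\ref{thm:minimax}, it is enough to have
\[
n\ \ge\ c\,\frac{dD}{\varepsilon^2}+T\Big(\frac c\varepsilon\Big)^{d+2}\log^cn .
\]
The number of tasks and their complexity now add rather than multiply. Once $D\ge T(c/\varepsilon)^d\log^cn$, the first term dominates, and revealing $\C$ to the learner would improve the worst case sample size by at most a constant factor. The number of examples per task is then of order $dD/(T\varepsilon^2)$, which can be far smaller than $D$.

\section{Connection to Previous Work}

\noindent\textbf{Known relations.} The estimator of \cite{source}, which builds on the structured prediction framework presented in \cite{ile}, fits each task separately and then optimizes over a given $\C$. Its bound decreases as $m^{-1/4}$ and applies to many losses. The set $\C$ enters through a constant that multiplies the errors of the separate fits. Our results concern the square loss, use no knowledge of $\C$, and remain informative when the separate fits are not.

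\medskip
\noindent\textbf{Linear MTL.} Linear methods learn a subspace or a linear recombination of the tasks \cite{breiman,argyriou,tripuraneni,brogat,cai}. In the $D$-dimensional model, a typical guarantee is $R(D+T)/n$ plus the error of the best rank $R$ approximation \cite{klt}. It can be applied to nonlinear structure through low rank approximation, as is done for matrix completion in \cite{xiang}. For a set of dimension $d$ this route takes $R\approx\varepsilon^{-d}$ and yields $((D+T)/n)^{2/(d+2)}$, so that $D$ is subject to the slow exponent. For instance, let $d$ be fixed, $T=\varepsilon^{-d}$ and $D=T^2$. Then this guarantee is no better than independent learning, whereas Theorem~\ref{thm:minimax} saves a factor $T$ in sample size, up to logarithms.

\medskip
\noindent\textbf{Nonlinear structure.} The method of \cite{agarwal} places the task parameters, rather than the outputs, on a manifold. The bounds of \cite{maurer} concern empirical risk minimization over a prescribed class of representations. Tensor lifting is used in \cite{ongie} to complete matrices whose columns lie on an algebraic variety. Local principal components are classical in manifold learning \cite{zha}, and Feng \cite{feng} proves optimal rates for them in nonlinear factor models with fully or almost fully observed data. \textsc{Flatten} is an instance of that idea.

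\medskip
\noindent\textbf{Implicit moment tensors.} The representation of high order moments by recursively projected tensor products is due to Li and Liu \cite{liliu}, and was generalized by Diakonikolas and Kane \cite{dk}. Step 2 of \textsc{Directions} builds on it. Those works treat independent samples from a finite mixture, whose moment matrices have bounded rank. Here the noise is dependent across points, its law is unknown and varies from point to point, and the bias of the kernel estimate leaves residuals with no low rank structure. We handle these features with a filter between squarings, in the spirit of robust estimation \cite{dks}, and with Lemmas~\ref{lem:var} and~\ref{lem:small}. The latter is an elementary multilinear relative of the Carbery--Wright inequality \cite{cw}. The analysis of step 3 is a hybrid argument, and that of \textsc{Compress} is the standard greedy argument \cite{nwf}.

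\section{Discussion}

We determined the cost of learning a nonlinear output relation together with the tasks, and showed that a polynomial time estimator pays no more than this cost, up to constants and a logarithmic factor in one term. The universal constants in our construction are large, and we make no claim about its practical performance. It remains open to remove the logarithm, to allow the input distribution to depend on the task, and to obtain sharp rates for the other losses considered in \cite{source}.

\appendix
\section*{Appendix}

Appendix~\ref{app:upper} proves the upper bounds for general relations, Appendix~\ref{app:smooth} treats smooth relations, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Theoretical Analysis}\label{app:upper}

A clipped estimator has excess risk at most $4$, so we may assume $n\ge100$ and $T\le n$. For the same reason, in analyzing the algorithms we may assume $m\ge(2^d\log n)^cN$ for a large $c$. All batches are then nonempty, and every quantity $P$ below is at most $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We abbreviate $\A=\A(\lambda)$ and $\D=\D(\lambda)$.

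\subsection{Properties of Views}

We use two matrix inequalities. The first is from \cite{hkz}. Let $X_1,\dots,X_M$ be i.i.d., symmetric and centered, with $X_i\preceq I$, $\|\E X_i^2\|\le\sigma^2$ and $\tr\E X_i^2\le\sigma^2R$. Then for $\ell>0$,
\begin{equation}\label{eq:hkz}
\Prob\Big\{\lambda_{\max}\Big(\frac1M\sum_iX_i\Big)>\sqrt{\frac{2\sigma^2\ell}M}+\frac\ell{3M}\Big\}\le\frac{R\ell}{e^\ell-\ell-1}.
\end{equation}
It extends to separable Hilbert spaces by compression to increasing finite dimensional subspaces. The second is from \cite{tropp}. For independent centered $d_1\times d_2$ matrices,
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_iX_i\Big\|^2\lesssim\log^2(d_1+d_2)\Big(\Big\|\sum_i\E X_iX_i^\top\Big\|+\Big\|\sum_i\E X_i^\top X_i\Big\|+\E\max_i\|X_i\|^2\Big).
\end{equation}

\begin{lemma}\label{lem:views}
There are $O(\log n)$ groups, and $\E\sum_W\Lambda|W|\le M(1+4\D)$. There is an event $\Omega$, depending only on $U$, such that $\Prob(\Omega^c)\lesssim1/n$ and
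\begin{equation}\label{eq:bias}
\E\Big[\mathbf 1_\Omega\sum_{x\in U}\|\theta(x)-f(x)\|^2\Big]\lesssim n\A+\D .
\end{equation}
Given $U$ in $\Omega$, a view from $s$ examples satisfies, for fixed vectors $w$ and $w(x)$,
\begin{align}
\Var\ip{Z(x)}w&\le(\Lambda/s)\|w\|^2\qquad(x\in W),\label{eq:V1}\\
\Var\sum_{x\in U}\ip{Z(x)}{w(x)}&\le(2M/s)\sum_{x\in U}\|w(x)\|^2 .\label{eq:V2}
\end{align}
Let $\Xi$ have columns $Z(x)-\theta(x)$, $x\in A\subseteq W$. If $s\ge n/P$, then for every fixed $|A|\times T$ matrix $L$,
\begin{equation}\label{eq:V3}
\E\|\Xi\|^2\le P(T+\Lambda|A|/n),\qquad \E\|\Xi L\|^2\le PT\|L\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\Sigma=\frac1M\sum_{x\in U}k_x\otimes k_x$, so that $\alpha(x,x')=\ip{k_x}{\widehat\Sigma_\lambda^{-1}k_{x'}}_\G$. On $U$ we have $\alpha(x,x)\le M$, which bounds the number of groups. Moreover $\Lambda\le1+4\alpha(x,x)$ on $W$, and $\sum_U\alpha(x,x)=M\tr(\widehat\Sigma\widehat\Sigma_\lambda^{-1})$ has mean at most $M\D$ by concavity.

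Apply \eqref{eq:hkz} to $\Sigma_\lambda^{-1/2}(\Sigma-k_x\otimes k_x)\Sigma_\lambda^{-1/2}$, $x\in U$, with $\sigma^2=n/(100\log n)$, $R=n$ and $\ell=3\log n$. The deviation is at most $1/2$. Hence $\Omega=\{\Sigma_\lambda\preceq2\widehat\Sigma_\lambda\}$ fails with probability $O(1/n)$.

The function $\theta_t$ is the restriction to $U$ of $\widehat\Sigma_\lambda^{-1}\Sigma_\lambda f_{t,\lambda}$. On $\Omega$, therefore,
\[
\frac1M\sum_{x\in U}(\theta_t(x)-f_{t,\lambda}(x))^2=\|\widehat\Sigma^{1/2}\widehat\Sigma_\lambda^{-1}(\Sigma-\widehat\Sigma)f_{t,\lambda}\|_\G^2\le2\|\Sigma_\lambda^{-1/2}(\Sigma-\widehat\Sigma)f_{t,\lambda}\|_\G^2 .
\]
The right side has mean at most $\frac2M\int f_{t,\lambda}(x)^2\ip{k_x}{\Sigma_\lambda^{-1}k_x}_\G\,d\rho$. Use $f_{t,\lambda}^2\le2+2(f_{t,\lambda}-f_t)^2$ and \eqref{eq:lambda}, and average over $t$, to obtain \eqref{eq:bias}.

Let $\Gamma_{xx'}=\int\alpha(x,x'')\alpha(x',x'')\,d\rho(x'')$ for $x,x'\in U$. On $\Omega$ we have
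\[
\Gamma\preceq2(\alpha(x,x'))_{x,x'\in U}\preceq2MI .
\]
The sum in \eqref{eq:V2} is an average of $s$ independent copies of $y_i\sum_x\alpha(x,x_i)w(x)_{t_i}$. The second moment of this variable is at most $\sum_{x,x'}\Gamma_{xx'}\ip{w(x)}{w(x')}$. This proves \eqref{eq:V1} and \eqref{eq:V2}.

Now let $L$ be any matrix with $|A|$ rows and at most $n$ columns. Let $\bar e_t=\sqrt Te_t$, which is an orthonormal basis, and $\alpha_i=(\alpha(x,x_i))_{x\in A}$. Then $\Xi L$ is the sum of the centered versions of $X_i=\frac{\sqrt T}sy_i\bar e_{t_i}\alpha_i^\top L$. With $\Gamma_A$ the restriction of $\Gamma$ to $A$,
\[
\sum_i\E X_iX_i^\top\preceq\frac{\tr(L^\top\Gamma_AL)}sI,\qquad\sum_i\E X_i^\top X_i\preceq\frac TsL^\top\Gamma_AL .
\]
Also $\|\alpha_i\|_2^2\le M\ip{k_{x_i}}{\widehat\Sigma_\lambda^{-1}k_{x_i}}_\G\le2Mn$, so $\|X_i\|^2\le PT\|L\|^2$. By \eqref{eq:tropp},
\[
\E\|\Xi L\|^2\le P\big(T\|L\|^2+\tr(L^\top\Gamma_AL)/n\big).
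\]
The trace is at most $\Lambda|A|$ if $L=I$, and at most $2MT\|L\|^2$ if $L$ has $T$ columns.
\end{proof}

\subsection{Three Lemmas}

The first lemma says that a leading space nearly contains the mean of every large subset.

\begin{lemma}\label{lem:pca}
Let $B=\sum_{x\in A'}\phi(x)\phi(x)^\top$, and let $\Pi$ project onto the leading $R$-space of a matrix $\widehat B$. For every $S'\subseteq A'$,
\[
\Big\|(I-\Pi)\sum_{x\in S'}\phi(x)\Big\|^2\le|S'|\Big(\frac{\tr B}R+2\|\widehat B-B\|\Big).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the left side is at most $|S'|\,\|(I-\Pi)B(I-\Pi)\|$. Next, $\|(I-\Pi)B\|\le\|(I-\Pi)\widehat B\|+\|\widehat B-B\|$. The first term is the $(R+1)$-th singular value of $\widehat B$, which is at most $\tr B/R+\|\widehat B-B\|$ by Weyl's inequality.
\end{proof}

The next two lemmas hold under the hypotheses of Proposition~\ref{prop:dir}, for independent smoothed views $Y_1,\dots,Y_q$ with $q\le2\kappa$. They are the reason for adding Gaussian noise. The first shows that sums over $x$ concentrate almost as if their terms were independent.

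\begin{lemma}\label{lem:var}
Let $F$ be a multilinear map into a Euclidean space and $F_x=F(Y_1(x),\dots,Y_q(x))$. For every fixed $A'\subseteq A$,
\[
\E\Big\|\sum_{x\in A'}(F_x-\E F_x)\Big\|^2\le\frac P{r^2}\sum_{x\in A'}\E\|F_x\|^2 .
\]
\end{lemma}

\begin{proof}
By summing over coordinates we may take $F$ real valued. Condition on all views except $Y_j$. Then $F_x=\ip{w(x)}{Y_j(x)}$ for fixed vectors $w(x)$. By \eqref{eq:V2}, the conditional variance of $\sum_xF_x$ is at most $(2M/(sr^2)+\gamma^2)\sum_x\|w(x)\|^2$. Because of the Gaussian component, the conditional mean of $F_x^2$ is at least $\gamma^2\|w(x)\|^2$. Sum over $j$ by the Efron--Stein inequality, and use $r\le4$.
\end{proof}

The second shows that a multilinear statistic with a large second moment is unlikely to look small. It holds whatever the size of $v(x)$.

\begin{lemma}\label{lem:small}
There is an absolute constant $c_1\ge1$, independent of $\gamma$, such that for every $x\in A$, every real multilinear $F=F(Y_1(x),\dots,Y_q(x))$ with $\E F^2>0$, and every $\ell>0$,
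\[
\Prob\{|F|\le\ell\}\le c_1^q\,\ell^{1/2}(\E F^2)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $Y=Y_1(x)$ and let $L$ be a nonzero linear map from $\R^T$ to a Hilbert space. We first prove
\begin{equation}\label{eq:neg}
\E\|LY\|^{-1/2}\le c_1(\E\|LY\|^2)^{-1/4}.
\end{equation}
Put $\sigma=\gamma\|L\|_F$ and $\mu=\|L\,\E Y\|$. By \eqref{eq:V1}, $\E\|L(Y-\E Y)\|^2\le2\sigma^2$, and so $\E\|LY\|^2\le\mu^2+2\sigma^2$.

Condition on the non-Gaussian part of $Y$. In the singular basis of $L$ we have $\|LY\|^2=\sigma^2\sum_ip_i(\zeta_i+g_i)^2$, where $(p_i)$ is a probability vector, the $\zeta_i$ are fixed, and the $g_i$ are standard normal. By convexity,
\[
\E\|LY\|^{-2/3}\le\sigma^{-2/3}\sup_\zeta\E|\zeta+g_1|^{-2/3}\lesssim\sigma^{-2/3}.
\]
If $\mu\le\sigma$, this implies \eqref{eq:neg}. If $\mu>\sigma$, note that $\|LY\|<\mu/2$ has probability at most $8\sigma^2/\mu^2$. H\"older's inequality gives
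\[
\E\|LY\|^{-1/2}\le(2/\mu)^{1/2}+(\E\|LY\|^{-2/3})^{3/4}(8\sigma^2/\mu^2)^{1/4}\lesssim\mu^{-1/2},
\]
and \eqref{eq:neg} follows again.

Now let $G_j^2=\E[F^2\mid Y_1(x),\dots,Y_j(x)]$. Given the first $j-1$ views, $G_j=\|LY_j(x)\|$ for a linear map $L$, and the mean of $G_j^2$ is $G_{j-1}^2$. Applying \eqref{eq:neg} $q$ times gives $\E|F|^{-1/2}\le c_1^q(\E F^2)^{-1/4}$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dir}}

We fix
\[
a=22+4\lceil\log_2c_1\rceil,\qquad\gamma_0=2^{-2-2a},\qquad\gamma=\gamma_0/18,\qquad\kappa_0=32 .
\]
None of the quantities $P$ in this proof depends on $P_0$, which is chosen last. The bound on the size of the list is clear from the construction.

\medskip
\noindent\textbf{Step 1: $S$ becomes a sizeable part of $A_0$.} Let $L$ have columns $v(x)$, $x\in A$, and let $B=LL^\top$. The matrix in step 1 is $\widehat B=(L+\Xi)(L+\Xi')^\top$. Apply \eqref{eq:V3} to $\Xi L^\top$, to $\Xi'L^\top$, and, conditionally on $\Xi'$, to $\Xi\Xi'^\top$. Since $\Lambda/n\le\kappa\tau^2$, we get
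\[
\E\|\widehat B-B\|\le P\sqrt{Te(A)}\le Pe(A)/\sqrt{P_0}\le4^{-\kappa}e(A).
\]
Let $\bar v$ be the mean of $v$ on $S$. Lemma~\ref{lem:pca} and \eqref{eq:heavy} give $\E\|(I-\Pi_{V_1})\bar v\|^2\le3\cdot2^{-\kappa}r^2$. Except with probability $300\cdot2^{-\kappa}$ this norm is at most $r/10$, and then $\|\Pi_{V_1}v_0\|\ge0.8r$.

In that case every $x\in S$ has $\|\Pi_{V_1}v(x)\|\ge3r/4$. By Chebyshev's inequality in the direction of $\Pi_{V_1}v(x)$, it is left out of $A_0$ with probability at most $4\gamma^2$. In any case,
\[
\E|A_0|\le16r^{-2}\Big(\sum_{x\in A}\|v(x)\|^2+4^\kappa\kappa\tau^2|A|\Big)\le16\kappa8^\kappa|S| .
\]
Let $S_0=S\cap A_0$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:step1}
\|\Pi_{V_1}v_0\|\ge0.8r,\qquad|S_0|\ge|S|/2,\qquad|A_0|\le2^{4\kappa}|S_0| .
\end{equation}
Condition on such an outcome. By \eqref{eq:heavy},
\begin{equation}\label{eq:large}
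r^2|S_0|\ge2^{-\kappa-1}P_0 .
\end{equation}
For $x\in S$ we also have $\|v(x)/r\|\le3$ and $\E Y(x)Y(x)^\top\preceq8I$. Define
\[
\mu_q=\frac1{|S_0|}\sum_{x\in S_0}(v(x)/r)^{\otimes q}.
\]

\medskip
\noindent\textbf{Step 2: the reductions preserve $\mu_q$.} Consider one reduction, from $V$ to $V'\subseteq V$, and condition on everything before it. Note that $\dim V\le R$. We claim that
\begin{equation}\label{eq:reduce}
\Prob\{\|\Pi_V\mu_q-\Pi_{V'}\mu_q\|>4^{-\kappa}\}\le4^{-\kappa}.
\end{equation}
Let $\phi(x)=\E\Phi(x)=\Pi_V(v(x)/r)^{\otimes q}$ and $\nu(x)=\|\E\Phi(x)\Phi(x)^\top\|_F$. Then
\[
\E\ip{\Phi_1(x)}{\Phi_2(x)}^2=\nu(x)^2,\qquad\|\phi(x)\|^2\le\nu(x),\qquad\E\|\Phi(x)\|^2\le\sqrt R\,\nu(x).
\]
Write $\ell=2^{8\kappa}\sqrt R$ and $\pi(x)=\Prob\{x\in A'\}$. The four tests are independent, and each is multilinear in $2q$ views. Lemma~\ref{lem:small} gives, for every $x\in A_0$,
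\begin{equation}\label{eq:filter}
\pi(x)\nu(x)^2\le c_1^{8\kappa}\ell^2,\qquad\text{and hence}\qquad\pi(x)\nu(x)\le c_1^{4\kappa}\ell .
\end{equation}
Let $B=\sum_{A'}\phi(x)\phi(x)^\top$ and $\widehat B=\sum_{A'}\Phi_9(x)\Phi_{10}(x)^\top$. By \eqref{eq:step1}, \eqref{eq:filter} and the choice of $a$,
\[
\frac{\E\tr B}{2^{a\kappa}\sqrt R}\le2^{(12-a)\kappa}c_1^{4\kappa}|S_0|\le2^{-10\kappa}|S_0| .
\]
Apply Lemma~\ref{lem:var} conditionally on $A'$, and then use \eqref{eq:filter}, \eqref{eq:step1} and \eqref{eq:large}:
\[
\E\|\widehat B-B\|_F^2\le\frac P{r^2}R\sum_{x\in A_0}\pi(x)\nu(x)^2\le\frac{P|S_0|}{r^2}\le\frac P{P_0}|S_0|^2\le2^{-20\kappa}|S_0|^2 .
\]
Lemma~\ref{lem:pca} now gives
\[
\E\Big\|(I-\Pi_{V'})\frac1{|S_0|}\sum_{x\in S_0\cap A'}\phi(x)\Big\|^2\le3\cdot2^{-10\kappa}.
\]
For $x\in S_0$ we have $\nu(x)\le8^\kappa\sqrt R$, so $1-\pi(x)\le4\nu(x)^2/\ell^2\le4\cdot2^{-10\kappa}$. Also $\|\phi(x)\|\le4^\kappa$. Adding the contribution of $S_0\setminus A'$,
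\[
\E\|\Pi_V\mu_q-\Pi_{V'}\mu_q\|\le\sqrt3\cdot2^{-5\kappa}+4\cdot2^{-8\kappa}\le2^{-4\kappa},
\]
which proves \eqref{eq:reduce}.

With probability at least $0.99$, none of the $2\log_2\kappa$ reductions loses more than $4^{-\kappa}$. The projection of $\mu_{2q}$ onto $V_q\otimes V_q$ is the second moment matrix of the vectors $\Pi_{V_q}(v(x)/r)^{\otimes q}$ on $S_0$. Its Frobenius norm is at least the squared norm of their mean. Thus
\[
\|\Pi_{V_{2q}}\mu_{2q}\|\ge\|\Pi_{V_q}\mu_q\|^2-2\cdot4^{-\kappa}.
\]
By \eqref{eq:step1}, $\|\Pi_{V_1}\mu_1\|\ge1/2$. Induction gives $\|\Pi_{V_q}\mu_q\|\ge2\cdot4^{-q}$ for $q=1,2,4,\dots,\kappa$. Since $\dim V_\kappa\le2^{3a\kappa}$, some basis tensor $\Psi$ satisfies
\begin{equation}\label{eq:overlap}
|\ip\Psi{\mu_\kappa}|\ge2\gamma_0^\kappa .
\end{equation}
Condition on such an outcome and fix this $\Psi$.

\medskip
\noindent\textbf{Step 3: from $\Psi$ to a direction.} Let $\mathsf E$ denote the average over $x$ uniform in $S_0$ and over the Gaussian vectors $g_i$, with the views held fixed. Define
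\[
H_j=\mathsf E\,|\Psi(Y_1(x),\dots,Y_j(x),g_{j+1},\dots,g_\kappa)|,\qquad0\le j\le\kappa .
\]
Then $H_0\le1$. By Lemma~\ref{lem:var} and \eqref{eq:large}, the variable $\mathsf E\,\Psi(Y_1(x),\dots,Y_\kappa(x))$ has variance at most $P8^\kappa/(r^2|S_0|)\le P/P_0$. Its mean is $\ip\Psi{\mu_\kappa}$. Hence, for $P_0$ large, \eqref{eq:overlap} gives $H_\kappa\ge\gamma_0^\kappa$ with probability at least $0.99$.

Call the vector $w_j$ in \eqref{eq:contract} \emph{good} if it is nonzero and $|\ip{w_j}{v_0}|\ge4\gamma r\|w_j\|$. Let $p_j=\mathsf E\,\mathbf 1\{w_j\text{ good}\}$, and set
\[
p=\frac{(\gamma_0/2)^{2\kappa}}{36\cdot8^\kappa},\qquad I_j=\mathbf 1\{p_1,\dots,p_j\le p\},\qquad I_0=1 .
\]
Both $w_j$ and $I_j$ are independent of $Y_j$. Integrating over $Y_j$ alone,
\[
\E_{Y_j}|\ip{w_j}{Y_j(x)}|\le|\ip{w_j}{v_0/r}|+(1+\sqrt2)\gamma\|w_j\|\le\big(7\gamma+3\cdot\mathbf 1\{w_j\text{ good}\}\big)\|w_j\| .
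\]
Moreover $\mathsf E\|w_j\|=\sqrt{\pi/2}\,H_{j-1}$, and $\E\,\mathsf E\|w_j\|^2\le8^\kappa$ because $\|\Psi\|=1$. By Cauchy--Schwarz and $I_j\le I_{j-1}$,
\[
\E[I_jH_j]\le9\gamma\,\E[I_{j-1}H_{j-1}]+3\sqrt{p8^\kappa}.
\]
As $9\gamma=\gamma_0/2\le1/2$, we obtain $\E[I_\kappa H_\kappa]\le2(\gamma_0/2)^\kappa$. So the probability that both $I_\kappa=1$ and $H_\kappa\ge\gamma_0^\kappa$ is at most $2^{1-\kappa}$.

It follows that, with probability at least $0.98$, some $p_j$ exceeds $p$. For this $j$, each draw in step 3 of the procedure is good with probability at least $2^{-4\kappa}p$, by \eqref{eq:step1}. We choose the constant in that step so that $2^{c\kappa}\ge3\cdot2^{4\kappa}/p$. A good vector is then found with probability at least $1-e^{-3}$. The failure probabilities of the three steps add up to less than $1/2$. \qed

\subsection{Proof of the Contraction Inequality}

Since $\tau^2\ge1/n$, there are $O(\log n)$ scales. By \eqref{eq:kappa}, $\kappa_j\lesssim d+\log(j+1)$, and so $2^{\kappa_j}\le P$. Each cell is therefore split into at most $P$ parts. The batches used by \textsc{Directions} satisfy
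\[
\frac\Lambda s\le\frac{200\kappa_j\tau^2}{c_2d}\le\min\{\gamma^2r_j^2,\kappa_j\tau^2\}
\]
if $c_2$ is large, so Proposition~\ref{prop:dir} applies at every scale. Fix a cell $A$ with value $u$.

\medskip
\noindent\textbf{Half of the error lies in heavy clusters.} For each scale $j$, consider the points $x\in A$ with
\[
r_j\le\|v(x)\|<2r_j,\qquad b(x)\le\gamma r_j/4 .
\]
Their values $z(x)$ lie in $\C$ within distance $3r_j$ of $u$. They are covered by $(96/\gamma)^d$ balls of radius $\gamma r_j/4$, and we partition the points into \emph{clusters} accordingly. Within a cluster, residuals differ by at most $\gamma r_j$. Call a cluster $S$ \emph{heavy} if $r_j^2|S|\ge2^{-\kappa_j}e(A)$. A heavy cluster satisfies \eqref{eq:heavy}, with $v_0$ the residual of any of its points.

By \eqref{eq:kappa}, the sum of $\|v\|^2$ over all other clusters is at most
\[
\sum_j4(96/\gamma)^d2^{-\kappa_j}e(A)\le e(A)/2 .
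\]
A point in no cluster has $\|v(x)\|<\tau$ or $\|v(x)\|\le8b(x)/\gamma$. For points beyond the last scale this holds because $\|v(x)\|>4$ and $b(x)\ge\|v(x)\|-2$. Hence the union $A_*$ of the heavy clusters satisfies
\begin{equation}\label{eq:energy}
\sum_{A_*}\|v\|^2\ge\frac12\sum_A\|v\|^2-c\Big(\tau^2|A|+\sum_Ab^2+P_0T\Big).
\end{equation}

\medskip
\noindent\textbf{Points of heavy clusters improve.} Fix $x\in A$ and condition on the lists. Call scale $j$ \emph{inaccurate} if, for some $w$ in its list, the median differs from $\ip w{v(x)}$ by more than $\gamma r_j$. By \eqref{eq:V1}, a single batch errs by this much with probability at most $1/8$. There are at least $\gamma^2c_2d4^j/64$ batches. By Hoeffding's inequality and a union bound, scale $j$ is inaccurate with probability at most
\[
2^{c\kappa_j}\exp(-\gamma^2c_2d4^j/256)\le\frac{\gamma^2}{128}8^{-j},
\]
provided $c_2$ is large. We now fix $c_2$.

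Let $v'(x)$ be the residual after the update and before clipping. Suppose the update uses $w$ at scale $j$. If this scale is accurate, then $\ip w{v(x)}\ge\gamma r_j$, and $\|v'(x)\|^2\le\|v(x)\|^2-\gamma^2r_j^2$. If it is inaccurate, the squared residual increases by at most $\|v(x)\|^2+2\gamma^2r_j^2$.

Now let $x$ lie in a heavy cluster of scale $j$. With probability at least $1/4$, all scales are accurate and the list of scale $j$ contains the vector $w$ given by Proposition~\ref{prop:dir}. Then $\ip w{v(x)}\ge3\gamma r_j$, so $w$ is accepted. The update uses a scale at least $j$ and gains at least $\gamma^2\|v(x)\|^2/4$. Thus, for every $x\in A$,
\[
\E\|v'(x)\|^2\le\Big(1+\frac{\gamma^2}{100}-\frac{\gamma^2}{16}\mathbf 1\{x\in A_*\}\Big)\|v(x)\|^2+\tau^2 .
\]
Summing over points and cells and using \eqref{eq:energy},
\[
\E\sum_W\|v'\|^2\le\Big(1-\frac{\gamma^2}{50}\Big)\sum_W\|v\|^2+c\Big(\tau^2|W|+\sum_Wb^2+P_0TN'\Big).
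\]
Clipping does not increase the distance to $z(x)\in\B$. Hence $\|h'-z\|\le\|v'\|+b$, and also $\|v\|\le\|h-z\|+b$. Square both inequalities using $(\zeta+b)^2\le(1+\eta)\zeta^2+(1+1/\eta)b^2$ with $\eta=\gamma^2/300$. This proves Theorem~\ref{thm:contr}. \qed

\subsection{Generalization Bounds}

\begin{lemma}\label{lem:compress}
Let $h=\textsc{Compress}(g,N,\xi)$. For every $\bar z:W\to\R^T$ with at most $N$ values,
\[
\sum_W(\|g-h\|-2\xi)_+^2\le4\sum_W(\|g-\bar z\|-\xi)_+^2+1 .
\]
\end{lemma}

\begin{proof}
In each level set of $\bar z$, choose $x_*$ minimizing $\|g-\bar z\|$. On that set $\|g(x)-g(x_*)\|\le2\|g(x)-\bar z(x)\|$. So the centers $g(x_*)$ have cost $F_*\le4\sum_W(\|g-\bar z\|-\xi)_+^2$. Suppose the current centers have cost $F$. Adding all the $g(x_*)$ would reduce it by at least $F-F_*$, so adding the best one reduces it by at least $(F-F_*)/N$. Assign cost $4$ per point to the empty set of centers. After $\lceil N\log(4M)\rceil$ steps we have $F-F_*\le1$.
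\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a point of $\C$ in each covering ball that meets $\C$, and let $z(x)$ be the chosen point nearest to $f(x)$. Then $\|f-z\|\le\dist(f,\C)+2\varepsilon$. Condition on $U$ in $\Omega$ and fix a group.

By Lemma~\ref{lem:compress} with $\xi=0$, merging turns an error $\Delta$ into at most $10\Delta+2$. Choose $c_3$ with $10(1-\gamma^2/100)^{c_3}\le1/2$. Since $c_3$ is universal, the predictor has at most $PN$ values at all times. By Theorem~\ref{thm:contr}, round $i$ turns an expected error $\Delta$ into at most
\[
\frac\Delta2+c\,i^2\,\frac{d\Lambda|W|}n+c\sum_Wb^2+PTN .
\]
The initial error is at most $M$, and the terms added in round $i$ are later halved $i-1$ times. As $\sum_ii^22^{-i}$ is finite, the final predictor satisfies
\[
\E[\Delta(h)\mid U]\lesssim\frac{d\Lambda|W|}n+\sum_Wb^2+PTN .
\]
Sum over the groups, use $b\le\|\theta-f\|+\|f-z\|$, and take expectations with Lemma~\ref{lem:views}. The event $\Omega^c$ contributes $O(1/n)$ to the average error. We find that both $\E\frac1M\sum_U\|h-z\|^2$ and $\E\frac1M\sum_U\|h-f\|^2$ are bounded by the right side of \eqref{eq:main}.

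If the query has law $\rho$, the points of $U$ are i.i.d. The position of the query is uniform and independent of the ordered tuple $U$. Hence $\E\frac1M\sum_U\|h-f\|^2$ is the expected excess risk. The running time is polynomial because $N$, $T$ and every $P$ are at most $n$.

The same estimates hold without a query. Let $p_i$ be the probability that $z(x)$ equals the $i$-th chosen point, and $\widehat p_i$ the corresponding frequency in $U$. Then
\[
\int\dist^2(z,\widehat\C)\,d\rho\le\frac2M\sum_U\|h-z\|^2+4\sum_ip_i\mathbf 1\{\widehat p_i<p_i/2\}.
\]
By Chebyshev's inequality the last term has mean at most $16N/M$. The claim on $\widehat\C$ follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Here $\A=0$ and $\D\le D$. The zero estimator gives the bound $1$. One clipped view, formed from all $\lfloor n/2\rfloor$ remaining examples, has excess risk $O(TD/n)$ by Lemma~\ref{lem:views}. Finally, let $c$ be the exponent in \eqref{eq:main} and put $\varepsilon=8\cdot2^c(\log^cn/m)^{1/(d+2)}$. If $\varepsilon>1$, the bound $1$ suffices. Otherwise $\C$ is covered by $N=\lfloor(8/\varepsilon)^d\rfloor$ balls of radius $\varepsilon$, and
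\[
\frac{(2^d\log n)^cN}m\le\Big(\frac{\log^cn}m\Big)^{2/(d+2)}.
\]
Apply Theorem~\ref{thm:main}, and use the estimator with the smallest of the three bounds.
\end{proof}

\section{Smooth Relations}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $z(x)$ be a point of $\C$ nearest to $f(x)$. Condition on $U$ in $\Omega$ and fix a group. Consider a round that takes $g$ to $h$ by \textsc{Compress}, and $h$ to $g'$ by \textsc{Flatten}.

The set $\C$ is covered by $32^dN$ balls of radius $\delta/4$. Let $\bar z(x)$ be the center of one that contains $z(x)$. Lemma~\ref{lem:compress} gives $\sum_W(\|g-h\|-\delta/2)_+^2\le4\Delta(g)+1$. Call $x$ \emph{far} if $\|h(x)-z(x)\|>\delta$. Then
\begin{equation}\label{eq:far}
\sum_{x\text{ far}}\|h-z\|^2\le4\sum_W(\|h-z\|-\delta/2)_+^2\le40\Delta(g)+8 .
\end{equation}

Fix a cell $A$ of $h$ with value $u$, and a small universal $\eta$. For the points that are not far, $z(x)-u$ lies within $\varepsilon$ of a subspace of dimension $d+1$. Divide the far points into $O(\log n)$ classes $r<\|z(x)-u\|\le2r$, with $r=\delta,2\delta,\dots$. In each class, cover the vectors $z(x)-u$ by $(16/\eta)^d$ balls of radius $\eta r$, and add the centers to the subspace. We obtain a subspace $V$ of dimension at most some $Q\le P$, which is the rank used by \textsc{Flatten}, such that
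\[
\sum_A\|(I-\Pi_V)(z-u)\|^2\le\varepsilon^2|A|+\eta^2\sum_{x\in A\text{ far}}\|h-z\|^2 .
\]
Write the matrix with columns $Z(x)-u$ as $L+L'+\Xi$, where $L$ has columns $\Pi_V(z(x)-u)$ and $L+L'$ has columns $\theta(x)-u$. Its best rank $Q$ approximation $\widehat L$ satisfies $\|\widehat L-L\|_F^2\le2\ip{L'+\Xi}{\widehat L-L}$. Since $\widehat L-L$ has rank at most $2Q$,
\[
\|\widehat L-L\|_F\le2\|L'\|_F+2\sqrt{2Q}\,\|\Xi\| .
\]
Sum over the at most $PN$ cells, and use \eqref{eq:V3} and \eqref{eq:far}. With $c$ independent of $\eta$,
\[
\E\Delta(g')\le c\eta^2\Delta(g)+c\varepsilon^2|W|+c\sum_Wb^2+P\big(TN+\Lambda|W|/n\big).
\]
Choose $\eta$ with $c\eta^2\le1/2$, iterate, and conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Let $\X=\{1,\dots,D'\}$ with $D'\le D$, let $\rho$ be uniform, and let $k(x,x')=\mathbf 1\{x=x'\}$. The left side of \eqref{eq:lambda} at $\lambda=0$ equals $D'$. Labels take values in $\{-1,1\}$.

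Take $B$ disjoint blocks in $\X\times\{1,\dots,T\}$, of equal probability and total probability at least $1/2$. Start from a function bounded by $1/4$ and add $\pm\eta$ on each block, where $\eta\le1/4$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $6n\eta^2/B$. If
\begin{equation}\label{eq:assouad}
\eta^2\le B/(12n),
\end{equation}
the total variation distance is at most $1/2$. By Assouad's lemma \cite[Thm.~2.12]{tsybakov}, any estimator then gets at least $B/4$ signs wrong on average, for some choice of signs. The minimax excess risk is therefore $\gtrsim\eta^2$.

\medskip
\noindent\textbf{A known relation.} Form $d$ disjoint sets of $\lfloor T/d\rfloor$ tasks. Let $V$ be the $d$-dimensional space of vectors that are constant on each set and zero elsewhere, and let $\C=V\cap\B$. Take $D'=D$, start from zero, and use one block for each input and each set of tasks. Then $B=dD$, which gives the lower bound $\min\{1,dD/n\}$.

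\medskip
\noindent\textbf{An unknown relation.} Let
\[
\eta=\tfrac1{200}\min\{1,\ m^{-1/(d+2)},\ \sqrt{D/m}\},\qquad D'=\min\{D,\lceil(50\eta)^{-d}\rceil\}.
\]
In the natural coordinates $\zeta\in\R^d$ of $V$, the norm is at least $\|\zeta\|_2/\sqrt{2d}$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes shows that $V\cap[-\frac14,\frac14]^T$ contains points $z_1,\dots,z_{D'}$ at mutual distance at least $4\eta$. Define
\[
f(x)=z_x+\eta\,\omega_x,\qquad\omega_x\in\{-1,1\}^T .
\]
Each pair $(x,t)$ is a block, so $B=D'T$, and \eqref{eq:assouad} holds by the choice of $\eta$.

It remains to check that $f(\X)$ has dimension at most $d$ for all signs. Let $0<\varepsilon\le r$ and consider the $x$ for which $f(x)$ lies in a given ball of radius $r$. Their points $z_x$ lie in a ball of $V$ of radius $r+\eta$. If $\varepsilon\ge2\eta$, cover this ball by $(1+6r/\varepsilon)^d$ balls of radius $\varepsilon/2$, and double their radii. If $\varepsilon<2\eta$, separation shows that there are at most
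\[
\Big(1+\frac{r+\eta}{2\eta}\Big)^d\le\Big(\frac32+\frac r\varepsilon\Big)^d
\]
such points. Both counts are at most $(8r/\varepsilon)^d$. We obtain the lower bound $\min\{1,m^{-2/(d+2)},D/m\}$. The larger of the two lower bounds is at least half their sum, which completes the proof of Theorem~\ref{thm:minimax}. \qed

\medskip
\noindent\textbf{An unknown manifold.} In this paragraph constants depend on $d_0$ and $\beta$. Define $V$ with $d_0$ in place of $d$. The first construction gives the term $D/n$ in Example~\ref{ex:manifold}. For the other term, let $\iota$ be the coordinatewise affine map from $[0,1]^{d_0}$ onto $V\cap[-\frac14,\frac14]^T$. Let $\delta^{2\beta}=\min\{D/m,m^{-2\beta/(2\beta+d_0)}\}$, and choose $D'=\min\{D,\lceil\delta^{-d_0}\rceil\}$ points $\zeta_x$ of a grid with spacing $\delta$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the ball of radius $1/3$, with $\chi(0)=1$. Set
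\[
\psi(\zeta)=\iota(\zeta)+\eta\sum_x\omega_x\,\chi\Big(\frac{\zeta-\zeta_x}\delta\Big),\qquad f(x)=\psi(\zeta_x).
\]
If $\eta$ is a small constant multiple of $\delta^\beta$, then $\psi$ is bi-Lipschitz and H\"older of order $\beta$ with bounded constants, and \eqref{eq:assouad} holds with $B=D'T$. The minimax excess risk is therefore at least a constant multiple of $\delta^{2\beta}$. \qed

\end{document}
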